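# The Limits of Inner-Product Search for Coverage-Based Example Selection in Translation Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouthors, Crego and Yvon select $k$ examples from a translation memory by repeating a reweighted inner-product search. They guarantee a fraction $\beta=(1+\lambda+\dots+\lambda^{k-1})/k$ of the optimal smoothed coverage. We ask whether any other use of this search can guarantee more. For every index that encodes the weight of each aspect separately, and every finite set of weights, we determine the best ratio exactly. With $N$ aspects, $O(N^2)$ queries approach it, and for large $N$ exponentially many adaptive queries cannot improve on it. If the index stores raw counts ranging from $0$ to at least $k$, the best ratio is $\beta$ itself. If it stores real weights together with $D$ well-chosen extra features per aspect, the best ratio is $\Theta(\beta\ln(e/\beta))$ for $D=1$ and $\Theta(\beta^{1/D})$ for $D\ge2$, and $k$ queries attain these orders.

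**Keywords:** Translation Memories, Information Retrieval, Submodularity, Inner-Product Search, Query Complexity.

## 1 Introduction

Retrieval-augmented translation works best with examples that jointly cover the source sentence. Bouthors et al. (2024) measure this with a *smoothed weighted coverage*, in which repeated contributions to an aspect of the source decay at rate $\lambda$. They maximize it with a procedure of Agrawal et al. (2023), their Algorithm 2, which retrieves the candidate maximizing an inner product $W^\top v(z)$, lowers $W$ on the aspects just covered, and repeats. The procedure touches the memory only through inner-product queries, the operation that search indexes provide.

Its guarantee is weak, however. Bouthors et al. prove the ratio
$$\beta=\frac{1+\lambda+\dots+\lambda^{k-1}}{k}$$
and show that it is tight for this procedure, whereas the standard greedy algorithm, which evaluates every candidate, achieves $1-1/e$. Their tight example is easily solved by querying one aspect at a time. This raises a question: **is the ratio $\beta$ due to the reweighting rule, or to inner-product search itself?**

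We show that it is due to the search, and we determine what the index must store to do better. The indexes we consider encode each aspect separately. The lower bounds hold for a large number $N$ of aspects, against randomized algorithms making up to $e^{cN}$ queries.

1. For any such index on a finite set of weights, the best ratio is given by a formula involving two distributions on a single aspect (Theorem 1).
2. For raw counts in $\{0,\dots,R\}$ with $R\ge k$, the formula gives exactly $\beta$ (Corollary 1). No reweighting scheme then has a better guarantee than Algorithm 2.
3. For real weights, one extra feature per aspect gains a logarithmic factor, and $D\ge2$ extra features replace $\beta$ by its $D$-th root. Both statements are tight up to absolute constants (Theorem 2).

## 2 Related Work

Down-weighting covered features goes back at least to Biçici and Yuret (2011). Agrawal et al. (2023) and Gupta et al. (2023) use coverage to select in-context examples. For Algorithm 2, the best previous analysis we know is that of Bouthors et al. (2024), which does not constrain other algorithms.

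Smoothed coverage is also a committee score with geometric ordered weights (Skowron et al., 2016). With full access to the candidates, greedy selection achieves $1-1/e$ (Nemhauser et al., 1978). For Boolean weights, the optimal polynomial-time ratio is $(1-e^{-(1-\lambda)})/(1-\lambda)$ unless P = NP (Dudycz et al., 2020; Barman et al., 2021). Our formula recovers this number in the Boolean case as $k\to\infty$. Its achievability proof follows the same relax-and-round pattern.

Several works accelerate submodular or diverse selection with similarity search (Farias et al., 2020; Huang et al., 2024). Others bound the dimension that single-vector embeddings need to reproduce multi-vector scores or rankings (Jayaram, 2026; Jayaram et al., 2026; Agarwal et al., 2026). Those bounds allow arbitrary embeddings but concern a single query. Ours restrict the embedding, allow many adaptive queries, and concern the value of the selected set.

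Finally, our proofs borrow several ideas. Hiding a solution from an oracle is standard, both for norm maximization (Brieden et al., 2001) and for submodular maximization, where the symmetry gap of Vondrák (2013) turns a small example into an exact lower bound. Pairs of distributions with matching moments are common in statistical lower bounds (Wu and Yang, 2016). Comparing independent and coupled draws gives the correlation gap (Agrawal et al., 2010). We also use the splitting of a random sum from Montgomery-Smith (1990), and bases of maximal determinant as in Awerbuch and Kleinberg (2004).

## 3 Inner-Product Retrieval in a Translation Memory

### 3.1 Smoothed coverage

Fix $k\ge2$ and $\lambda\in[0,1)$, with the convention $0^0=1$. A *memory* $T$ is a finite family of at least $k$ candidates. Each candidate $z$ has a weight $z_n\in V\subset[0,\infty)$ on each aspect $n\in\{1,\dots,N\}$. Different candidates may have the same weights.

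**Definition 1 (Smoothed coverage; Bouthors et al., 2024).** For numbers sorted as $x_{(1)}\ge x_{(2)}\ge\cdots$, let $\omega(x)=\sum_j\lambda^{j-1}x_{(j)}$. Set
$$f(Z)=\sum_{n=1}^N\omega\big((z_n)_{z\in Z}\big),\qquad \mathrm{OPT}=\max_{|Z|=k}f(Z).$$

Let $\sigma(j)=\sum_{i=0}^{j-1}\lambda^i$, extended linearly between integers. This function is concave and nondecreasing. Write $p=1-\lambda$ and $s=\sigma(k)$, so that $\beta=s/k$ and $ps\le1$. We have
$$\omega(x)=\int_0^\infty\sigma\big(\#\{i:x_i>t\}\big)\,dt. \tag{1}$$
In particular, $f$ is monotone and subadditive. For at most $k$ numbers and any $b\ge0$,
$$\omega(x)\le sb+\sum_i(x_i-b)_+ . \tag{2}$$

### 3.2 Indexes and queries

**Definition 2 (Index and query).** An *index* is a map $\phi:V\to\mathbb R^d$. A *query* consists of vectors $w_1,\dots,w_N\in\mathbb R^d$ and a set of previously retrieved candidates to exclude. It returns a non-excluded candidate maximizing the *score*
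$$\sum_n\langle w_n,\phi(z_n)\rangle,$$
together with all its weights. Ties are broken by a fixed order unknown to the algorithm.

An algorithm knows $k,\lambda,N,V$ and $\phi$, makes adaptive queries, and outputs at most $k$ retrieved candidates. Queries may have negative entries, arithmetic is exact, and computation between queries is unrestricted. Algorithm 2 of Bouthors et al. makes $k$ queries to the *raw index* $\phi(v)=v$.

### 3.3 What an index cannot distinguish

Let $\iota(u)=\big(1-(1-pu)^k\big)/p$, the expectation of $\sigma(\mathrm{Bin}(k,u))$. This function is concave, $\iota(1)=s$, and $\iota(u)\le\sigma(ku)$ by Jensen's inequality. For distributions $P,Q$ of a weight $X\in V$, define
$$I(Q)=\int_0^\infty\iota\big(Q(X>t)\big)\,dt,\qquad C(P)=\int_0^\infty\sigma\big(k\,P(X>t)\big)\,dt .$$
By (1), $I(Q)$ is the expected value of $\omega$ on $k$ independent draws from $Q$. The quantity $C(P)$ is its expected value on $k$ draws from $P$ that are coupled to complement each other as well as possible.

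**Definition 3 (Threshold of an index).** Call $P$ and $Q$ *matched* if $\mathbb E_P\phi=\mathbb E_Q\phi$. For finite $V$, let
$$\rho(\phi)=\inf\left\{\frac{I(Q)}{C(P)}:\ P,Q\text{ matched},\ C(P)>0\right\}.$$

## 4 Results

All proofs are in Appendix B.

**Role of the index.** The threshold describes exactly what queries can achieve.

**Theorem 1.** *Let $V$ be finite and contain $0$ and a positive number. Fix $k$, $\lambda$, an index $\phi$, and $\varepsilon>0$. The constants below may depend on all of these.*

*(a) A deterministic algorithm making $O(N^2)$ queries returns $Z$ with $f(Z)\ge(\rho(\phi)-\varepsilon)\,\mathrm{OPT}$ on every memory.*

*(b) There is $c>0$ such that, for all large $N$ and every randomized algorithm making at most $e^{cN}$ queries, some memory has $\mathrm{OPT}>0$ and $\mathbb Ef(Z)\le(\rho(\phi)+\varepsilon)\,\mathrm{OPT}$.*

The memory in (b) is exponentially large in general. Against a deterministic algorithm making at most $q\le e^{cN}$ queries, it can be taken to have at most $q+k$ candidates.

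**Role of the range of the weights.** Weights in $\{0,\dots,R\}$ arise from the bag-of-words score of Bouthors et al., up to a common normalization. Indeed, if the source contains $N$ distinct words $R$ times each, every such vector is the clipped count vector of some candidate.

**Corollary 1.** *For the raw index on $V=\{0,\dots,R\}$, the threshold is*
$$\rho_R=\min_{0<y\le1}\frac{\iota(y)}{R\,\sigma(ky/R)} .$$

*(i) If $R\ge k$, then $\rho_R=\beta$. Retrieving the $k$ candidates of largest total weight already achieves this ratio.*

*(ii) If $\lambda=0$ and $R\le k$, then $\rho_R=\big(1-(1-R/k)^k\big)/R$. Algorithm 2 of Bouthors et al. achieves this ratio.*

*(iii) If $R=1$, then $\rho_R=\big(1-(1-p/k)^k\big)/p$.*

Part (i) answers the question of the introduction. Table 1 gives the thresholds for three examples, the number used to train the model of Bouthors et al.

| | $R=1$ | $R=2$ | $R\ge3$ |
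|---|---|---|---|
| $\lambda=0$ | 0.704 | 0.481 | 0.333 |
| $\lambda=0.5$ | 0.843 | 0.700 | 0.583 |

*Table 1: Thresholds of the raw index for $k=3$.*

**Role of the number of features.** To pass the barrier, the index must store more. Consider weights in $[0,1]$ and indexes $\phi(v)=(v,\psi(v))$, where $\psi:[0,1]\to\mathbb R^D$ is arbitrary. Let
$$r_1=\beta\ln(e/\beta),\qquad r_D=\beta^{1/D}\quad(D\ge2).$$

**Theorem 2.** *Fix $k$, $\lambda$ and $D\ge1$.*

*(a) For an explicit $\psi$, Algorithm A below makes $k$ queries and returns $Z$ with $f(Z)\ge r_D\,\mathrm{OPT}/77$ on every memory.*

*(b) There is $c>0$ such that, for all large $N$, every $\psi$, and every randomized algorithm making at most $e^{cN}$ queries, some memory has $\mathrm{OPT}>0$ and $\mathbb Ef(Z)\le122\,r_D\,\mathrm{OPT}$.*

For fixed $\lambda$, the best ratio is therefore of order $1/k$, $(\log k)/k$, $k^{-1/2}$ and $k^{-1/3}$ with $0$, $1$, $2$ and $3$ extra features. A constant ratio needs $\Theta(\log k)$ features per aspect. Part (b) also applies to any $D$-dimensional index that omits the raw weight, since adding a feature can only help.

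Algorithm A uses a family $(g_\theta)_{\theta\ge0}$ of linear combinations of the features, constructed in Appendix B.4. The function $g_\theta(v)$ approximates the excess $(v-\theta)_+$.

> **Algorithm A: Greedy selection on an enriched index**
>
> **Data:** query access to $T$; functions $g_\theta$. **Result:** $Z$.
>
> $Z\leftarrow\emptyset$; $\ \ell\leftarrow\lceil s/2\rceil$.
>
> While $|Z|<k$:
> 1. For each $n$, let $\theta_n$ be the $\ell$-th largest of $(z_n)_{z\in Z}$, or $0$ if $|Z|<\ell$.
> 2. With one query, find $z^*\in\arg\max_{z\in T\setminus Z}\sum_n g_{\theta_n}(z_n)$.
> 3. Add $z^*$ to $Z$.

## 5 Conclusion

On a raw index with a wide enough range of counts, the guarantee of Bouthors et al. is the limit of inner-product retrieval. Improving it requires a richer index, and Theorem 2 gives the rate of exchange between features and coverage.

These are worst-case statements about coverage for large $N$, and they make no prediction about translation quality. They concern retrieval through an index, and do not restrict the reranking of a short list that can be read in full. It remains open how the thresholds depend on $N$ at realistic sentence lengths, and whether embeddings that mix aspects do better at the same dimension.

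## A Illustration

Take $k=3$ and the raw index. Split the aspects at random into three groups, and let each of three *planted* candidates have weight $3$ on one group and $0$ elsewhere. Together they have value $3N$. The all-ones vector has the same expected score for every query, but three copies of it have value only $(1+\lambda+\lambda^2)N=3\beta N$. Up to this point, the construction is essentially the tight example of Bouthors et al.

Now add as *decoys* all vectors obtained from the all-ones vector by changing a small fraction of its entries. Any three decoys still have value about $3\beta N$ at most. A query concentrated on few aspects is won by a decoy tailored to those aspects. A query spread over many aspects gives each planted candidate a score close to its mean, and a tailored decoy wins again. Appendix B.2 makes this precise for any matched pair.

## B Proofs

### B.1 Attaining the threshold: Theorem 1(a)

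**Lemma 1 (Rounding).** *Let $x\in[0,1]^{T'}$ have sum $k$. For each aspect $n$, let $Q_n(v)=\frac1k\sum_{z:\,z_n=v}x_z$. Then some $k$-subset $Z$ of $T'$ satisfies $f(Z)\ge\sum_nI(Q_n)$.*

*Proof.* By the Schur–Horn theorem (Horn, 1954), such an $x$ is the diagonal of a rank-$k$ orthogonal projection $WW^\top$, where $W$ has $k$ orthonormal columns. Draw a $k$-subset $Z$ of the rows with probability $\det(W_Z)^2$. These probabilities sum to one by the Cauchy–Binet formula.

For $A\subseteq T'$, let $\Lambda$ be the diagonal matrix with entries $\lambda$ on $A$ and $1$ elsewhere. Cauchy–Binet and the AM–GM inequality on eigenvalues give
$$\mathbb E\lambda^{|Z\cap A|}=\det(W^\top\Lambda W)\le\big(1-p\,x(A)/k\big)^k,$$
where $x(A)=\sum_{z\in A}x_z$. Hence $\mathbb E\,\sigma(|Z\cap A|)\ge\iota(x(A)/k)$. Apply this to $A=\{z:z_n>t\}$ and use (1). ∎

*Proof of Theorem 1(a).* On the polytope $Y=\operatorname{conv}\phi(V)$, define
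$$U(y)=\max\{C(P):\mathbb E_P\phi=y\}.$$
Since $C$ is concave and piecewise linear, so is $U$. Thus $U=\min(h_1,\dots,h_J)$ on $Y$ for finitely many affine functions $h_j$.

For a $k$-set $Z$, put $y_n(Z)=\frac1k\sum_{z\in Z}\phi(z_n)$. By (1), $\omega((z_n)_{z\in Z})$ is the value of $C$ on the empirical distribution of these weights. Therefore
$$f(Z)\le\sum_nU(y_n(Z)).$$

Run $q$ rounds of exponential weights, separately for each aspect, with experts $h_1,\dots,h_J$. In round $\tau$, aspect $n$ holds a convex combination $h_n^\tau$ of the experts, so $h_n^\tau\ge U$ on $Y$. The sum $\sum_nh_n^\tau(y_n(Z))$ is a constant plus a sum of candidate scores. Hence $k$ queries find a $k$-set $Z_\tau$ maximizing it, and comparison with an optimal set gives
$$\sum_nh_n^\tau(y_n(Z_\tau))\ge\mathrm{OPT}. \tag{3}$$
Expert $j$ at aspect $n$ then suffers the loss $h_j(y_n(Z_\tau))$.

For any sequence of losses in an interval of length $H$, exponential weights has average regret at most $H\sqrt{\ln J/(2q)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Here $H$ and $J$ do not depend on $N$. Let $\bar y_n$ be the average of the $y_n(Z_\tau)$. The experts are affine, so the best one has average loss $U(\bar y_n)$. With (3), this gives
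$$\sum_nU(\bar y_n)\ge\mathrm{OPT}-NH\sqrt{\ln J/(2q)}.$$
A nonzero $\mathrm{OPT}$ is at least $\min(V\setminus\{0\})$. So $q=O(N^2)$ rounds make the right-hand side at least $(1-\varepsilon)\mathrm{OPT}$. If $\mathrm{OPT}=0$, there is nothing to prove.

Let $x_z$ be the fraction of rounds in which $z\in Z_\tau$. The distributions $Q_n$ of Lemma 1 satisfy $\mathbb E_{Q_n}\phi=\bar y_n$, so $I(Q_n)\ge\rho(\phi)U(\bar y_n)$. The best $k$-subset of the retrieved candidates therefore has value at least $\rho(\phi)(1-\varepsilon)\mathrm{OPT}$. Since $\rho(\phi)\le1$, the claim follows. ∎

### B.2 Hiding the optimum: Theorem 1(b)

After rescaling, assume $V\subset[0,1]$. Theorem 1(b) follows from the next lemma, applied to a pair close to the infimum in Definition 3 and to a small $\eta$.

**Lemma 2.** *For every $\eta\in(0,1)$ there are $c>0$ and $N_0$, depending only on $k$, $V$ and $\eta$, with the following property. Take any index, any matched $P,Q$, any $N\ge N_0$, and any randomized algorithm making at most $e^{cN}$ queries. Then some memory satisfies*
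$$\mathrm{OPT}\ge N(C(P)-\eta),\qquad \mathbb Ef(Z)\le N(I(Q)+\eta).$$

*Proof.* Set
$$\kappa=\frac{\eta}{5k},\qquad a=\frac{\kappa}{2|V|},\qquad m=\left\lceil\frac{2|V|+k^2}{\kappa}\right\rceil,\qquad r=\lceil\kappa N\rceil .$$

*Regularization.* Mix both $P$ and $Q$ with the uniform distribution on $V$, in proportion $\kappa$. Round the second mixture to a distribution $Q'$ whose masses are multiples of $1/m$, changing each mass by at most $1/m$. Add the same signed correction to the first mixture to obtain $P'$.

Then $P'$ and $Q'$ are matched, and every mass of $P'$ is at least $a$. Each is within total variation $2\kappa$ of the original. Both $I$ and $C$ are $k$-Lipschitz in total variation, so they change by at most $2k\kappa$.

*Decoys.* List the $M\le|V|^m$ sequences in $V^m$ whose empirical distribution is $Q'$. Define base vectors $z^1,\dots,z^m\in V^N$ by letting the columns $(z_n^1,\dots,z_n^m)$ cycle through this list. A *decoy* is any vector in $V^N$ that differs from a base vector in at most $r$ entries.

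We bound the value of any $k$ decoys, allowing repetitions. First take $k$ base vectors, with distinct indices of multiplicities $k_1,k_2,\dots$. In a uniformly chosen sequence of the list, the entries at these indices form a sample without replacement. This sample is within total variation $k^2/m\le\kappa$ of independent draws from $Q'$. For independent draws and $u=Q'(X>t)$, the number $K$ of the $k$ entries exceeding $t$ satisfies
$$\mathbb E\lambda^K=\prod_j(1-u+u\lambda^{k_j})\ge(1-pu)^k$$
by Jensen's inequality. Thus $\mathbb E\sigma(K)\le\iota(u)$.

By (1) and $\omega\le k$, the base vectors have value at most $N(I(Q')+k\kappa)+kM$. The last term accounts for an incomplete cycle. Changing one entry changes $f$ by at most $1$. Hence any $k$ decoys have value at most
$$N(I(Q)+4k\kappa)+k(M+1). \tag{4}$$

*One query.* Fix a query, and put
$$g_n(v)=\langle w_n,\phi(v)\rangle,\qquad \mu_n=\mathbb E_{P'}g_n=\mathbb E_{Q'}g_n,\qquad \delta_n=\max_Vg_n-\mu_n .$$
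Let $S$ be a set of $r$ aspects with the largest $\delta_n$, and let $\tau=\min_{n\in S}\delta_n$. In each base vector, replace the entries in $S$ by maximizers of $g_n$. Every column has empirical distribution $Q'$, so these $m$ decoys have average score $\sum_n\mu_n+\sum_{n\in S}\delta_n$.

Let $o$ have independent entries drawn from $P'$, and put $\xi_n=g_n(o_n)-\mu_n$. If $o$ strictly outscores every decoy, then
$$\sum_n\xi_n>\sum_{n\in S}\delta_n. \tag{5}$$
Since $\xi_n\le\delta_n$, this is impossible when $\tau=0$.

Suppose $\tau>0$. Set $\xi'_n=(\tau/\delta_n)\xi_n$ on $S$, and $\xi'_n=\xi_n$ elsewhere. On $S$ we have $\xi_n-\xi'_n\le\delta_n-\tau$, so (5) implies $\sum_n\xi'_n>r\tau$. For every $v\in V$,
$$\delta_n=\mathbb E_{P'}[\max g_n-g_n]\ge a\,(\max g_n-g_n(v)).$$
Hence each $\xi'_n$ lies in an interval of length $\tau/a$. These variables are independent and centered. By Hoeffding's inequality, (5) has probability at most
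$$\exp(-2a^2r^2/N)\le e^{-2cN},\qquad c:=a^2\kappa^2. \tag{6}$$

*Planted candidates.* Let $F$ be the quantile function of $P'$, and let $u_1,\dots,u_N$ be independent and uniform on $[0,1)$. For $j=1,\dots,k$, set
$$o_n^j=F\big((u_n+j/k)\bmod1\big).$$
Each $o^j$ has independent entries with distribution $P'$.

At each aspect, the number of planted weights exceeding $t$ has mean $kP'(X>t)$, and it equals the floor or the ceiling of this mean. Since $\sigma$ is linear between integers, the planted set $O$ has $\mathbb Ef(O)=NC(P')$. By Chebyshev's inequality, the event
$$\mathcal E=\{f(O)\ge NC(P')-k\sqrt N\}$$
has probability at least $1/2$.

*All queries.* Let the memory contain $O$ and $\lfloor e^{cN}\rfloor$ copies of every decoy, with ties broken in favor of decoys. A copy of the best decoy is then available at every query.

Fix the algorithm's random bits and run it on the decoys alone. Its queries do not depend on $O$. If no planted candidate strictly outscores the best decoy on any of them, the run on the full memory is identical. By (6) and a union bound, a planted candidate is therefore retrieved with probability at most $ke^{-cN}$.

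Conditionally on $\mathcal E$, this probability is at most $2ke^{-cN}$. So we can fix an $O$ satisfying $\mathcal E$ for which the same bound holds over the algorithm's random bits. Since $f\le kN$, the expected output value exceeds (4) by at most $2k^2Ne^{-cN}$. Both claimed inequalities follow for large $N$. ∎

For a deterministic algorithm, no planted candidate is retrieved at all. Deleting the decoys that were never returned leaves the run unchanged. This gives the memory of at most $q+k$ candidates announced after Theorem 1.

### B.3 The raw index: Corollary 1

*Proof.* Here $P$ and $Q$ are matched exactly when they have the same mean $y$. Concavity gives
$$C(P)=\sum_{j=0}^{R-1}\sigma(kP(X>j))\le R\,\sigma(ky/R),$$
with equality when $P$ is supported on $\{0,R\}$.

If $y\le1$, subadditivity of $\iota$ gives $I(Q)\ge\iota(y)$, with equality when $Q$ is supported on $\{0,1\}$. If $y\ge1$, then $\iota(u)\ge su$ gives $I(Q)\ge sy$. Since $y/\sigma(ky/R)$ is nondecreasing, means above $1$ do not lower the ratio. This proves the formula.

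(i) For $R\ge k$ the denominator is $ky$. As $\iota(y)/y$ is nonincreasing, the minimum is $\iota(1)/k=\beta$. For $k$ numbers, Chebyshev's sum inequality gives $\beta\sum_ix_i\le\omega(x)\le\sum_ix_i$. So the $k$ candidates of largest total weight have value at least $\beta\,\mathrm{OPT}$.

(ii) For $\lambda=0$ the denominator is $\min(ky,R)$, so the minimum is attained at $y=R/k$.

At any step of Algorithm 2, let $A$ be the set of aspects on which the current set $Z$ has a positive weight. Then $|A|\le f(Z)$. If $A$ contains every aspect, then $f(Z)\ge N\ge\mathrm{OPT}/R$ and we are done. Otherwise the algorithm maximizes $\sum_{n\notin A}z_n$. An optimal set has value at least $\mathrm{OPT}-R|A|$ outside $A$, so the step gains at least $(\mathrm{OPT}-Rf(Z))/k$. After $k$ steps, $\mathrm{OPT}-Rf(Z)\le(1-R/k)^k\,\mathrm{OPT}$.

(iii) Let $b=(1-p/k)^k\ge\lambda$. For integers $0\le j\le k$,
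$$p\,\iota(j/k)\ge1-b^j\ge(1-b)\,\sigma(j).$$
Thus $\iota(y)\ge\iota(1/k)\,\sigma(ky)$ at the points $y=j/k$, and between them by concavity. Equality holds at $y=1/k$. ∎

### B.4 Enriching the index: Theorem 2(a)

**Lemma 3.** *Let $B\ge1$. Suppose that for all $\theta,v\ge0$,*
$$(v-B\theta)_+-\beta B\theta\ \le\ g_\theta(v)\ \le\ B\,(v-\theta)_+ . \tag{7}$$
*Then Algorithm A returns a set of value at least $\mathrm{OPT}/(11B)$.*

*Proof.* Consider one step, with current set $Z$. Put $\Theta=\sum_n\theta_n$ and $G(z)=\sum_ng_{\theta_n}(z_n)$, and let $\Delta$ be the gain of the step. We have
$$\lambda^{\ell-1}\ge1-p(\ell-1)\ge1-ps/2\ge1/2.$$
At aspect $n$, at most $\ell-1$ selected weights exceed $\theta_n$. If $\theta_n>0$, at least $\ell$ of them reach it. Equation (1) therefore gives
$$\Delta\ge\tfrac12\sum_n(z_n^*-\theta_n)_+\ge\frac{G(z^*)}{2B},\qquad f(Z)\ge\sigma(\ell)\,\Theta\ge\frac{s\Theta}{4}.$$

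Let $O$ be optimal. For $o\in O\setminus Z$, (7) and the choice of $z^*$ give
$$\sum_n(o_n-B\theta_n)_+\le G(z^*)+\beta B\Theta\le2B\Delta+\beta B\Theta .$$
Apply (2) to $O\setminus Z$ with $b=B\theta_n$ at aspect $n$, and use subadditivity:
$$\mathrm{OPT}\le f(Z)+sB\Theta+k(2B\Delta+\beta B\Theta)\le(1+8B)f(Z)+2Bk\Delta .$$
Average this over the $k$ steps. The gains sum to the final value, which also bounds each $f(Z)$. So $\mathrm{OPT}$ is at most $1+10B$ times the final value. ∎

*Proof of Theorem 2(a).* We take $g_0(v)=v$, and construct $g_\theta$ for $\theta>0$.

*One extra feature.* Let $\Lambda=\ln(e/\beta)$, $B=4/(\beta\Lambda)\ge4$ and $\alpha=1/\ln B\in(0,1)$. We have $\ln B\ge\Lambda-\ln\Lambda\ge\Lambda/2$, so $2\alpha\le\beta B$. Take
$$\psi(v)=v^{1-\alpha},\qquad g_\theta(v)=2\big(v-\theta^\alpha\psi(v)\big).$$
Since $\theta^\alpha v^{1-\alpha}\ge\min(v,\theta)$, we have $g_\theta(v)\le2(v-\theta)_+$. The weighted AM–GM inequality gives $g_\theta(v)\ge2\alpha(v-\theta)\ge-\beta B\theta$. For $v\ge B\theta$, we have $g_\theta(v)\ge2(1-1/e)v\ge v$. Thus (7) holds, and Lemma 3 gives the ratio $r_1/44$.

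*Two or more extra features.* Let $L=3/\beta$ and $B=4L^{1/D}<7\beta^{-1/D}$. For $j=1,\dots,D$ and $v>0$, define
$$m_j(v)=\lceil\log_Lv-j/D\rceil,\qquad \psi_j(v)=v\,2^{-m_j(v)},$$
and set $\psi_j(0)=0$.

The numbers $L^{m+j/D}$ with $m\in\mathbb Z$ are exactly the integer powers of $L^{1/D}$. Choose $m$ and $j$ so that $b=L^{m+j/D}$ lies in $[2\theta,B\theta/2)$. Set
$$g_\theta(v)=2\big(v-2^m\psi_j(v)\big),$$
which equals $2v\big(1-2^{m-m_j(v)}\big)$ for $v>0$ and vanishes at $0$.

If $v>b$, then $m_j(v)>m$, so $v\le g_\theta(v)\le2v\le4(v-\theta)$.

If $0<v\le b$, write $m_j(v)=m-i$ with $i\ge0$. Then $v\le bL^{-i}$. Since $L\ge3$, we have $2^i-1\le L^{i-1}$, and so
$$0\ge g_\theta(v)\ge-2b/L\ge-\beta B\theta .$$
Thus (7) holds in both cases, and Lemma 3 gives the ratio $r_D/77$. ∎

### B.5 The number of features: Theorem 2(b)

Subtracting a constant from $\psi$ changes no answer, so assume $\psi(0)=0$. For $h\ge1$, put
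$$S_h=\sum_{u=1}^h2^{h-u+uD}\ge2^h.$$

**Lemma 4.** *Suppose that $14DS_h\beta\le1$. There is a finite set $V\subset[0,1]$, depending only on $\beta$, $D$ and $h$, such that every index $(v,\psi(v))$ admits matched distributions $P,Q$ on $V$ with*
$$I(Q)\le2.1\cdot2^{-h}\,C(P),\qquad C(P)\ge\min(V\setminus\{0\}).$$

*Proof.* Choose an integer $K$ with $2^K>2^{hD}\beta^{-D}$, and let $H=hK$. Put $v_j=2^{-j}$ and $V=\{0,v_0,\dots,v_{H+1}\}$. Write $[v]$ for the point mass at $v$. For $0\le j\le H$, define
$$\nu_j=[v_j]-2[v_{j+1}],\qquad e_j=\int\psi\,d\nu_j .$$
Each signed measure $\nu_j$ has total variation $3$ and satisfies $\int v\,d\nu_j=0$.

*Choice of a scale.* The vectors $e_j$ span a space of dimension $d\le D$. We take determinants in that space, with the empty determinant equal to $1$. For $0\le i\le H$, let
$$\gamma_i(j)=\begin{cases}1&j\ge i,\\ \beta\,2^{j-i}&j<i,\end{cases}\qquad M_i=\max_{|J|=d}\Big|\det\big(\gamma_i(j)e_j\big)_{j\in J}\Big|>0 .$$
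The factors $\gamma_i(j)$ are nonincreasing in $i$ and lie in $[\beta2^{-i},1]$. Hence $m_i:=2^{iD}M_i$ satisfies
$$\beta^DM_0\le m_i\le2^{iD}M_0.$$

We claim that some $i\in[h,H]$ has $m_{i-u}\le2m_i$ for all $1\le u\le h$. Otherwise, start at $H$ and repeatedly move down by at most $h$, more than doubling $m_i$ each time. It takes at least $K$ moves to reach an index below $h$. At that index, $m_i>2^K\beta^DM_0>2^{hD}M_0$, a contradiction. Fix such an $i$, so that
$$M_{i-u}\le2^{uD+1}M_i\qquad(1\le u\le h). \tag{8}$$

*Imitating a large weight.* Let $J$ attain $M_i$. For $1\le u\le h$, expand
$$e_{i-u}=\sum_{j\in J}a_{u,j}\,\gamma_i(j)\,e_j.$$
Since $\gamma_{i-u}(i-u)=1$ and $\gamma_i\le\gamma_{i-u}$, Cramer's rule and (8) give $|a_{u,j}|\le M_{i-u}/M_i\le2^{uD+1}$. So $A_j:=\sum_u2^{h-u}a_{u,j}$ satisfies $|A_j|\le2S_h$. Define
$$\mu=2^h[v_i]+\sum_{j\in J}A_j\,\gamma_i(j)\,\nu_j .$$
The telescoping identity $[v_{i-h}]-2^h[v_i]=\sum_{u=1}^h2^{h-u}\nu_{i-u}$ shows that
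$$\int\phi\,d\mu=\phi(v_{i-h}).$$

The total variation of $\mu$ is at most $2^h+6DS_h\le7DS_h$. Only the terms with $j<i$ put mass above $v_i$, and for them $\gamma_i(j)v_j=\beta v_i$. Therefore
$$\int(v-v_i)_+\,d|\mu|\le4DS_h\beta\,v_i. \tag{9}$$

*The matched pair.* Write $\mu=\mu^+-\mu^-$ for the decomposition into positive and negative parts. Let
$$P=\beta[v_{i-h}]+\beta\mu^-,\qquad Q=\beta\mu^+,$$
each completed to a probability distribution by mass at $0$. This is possible because $7DS_h\beta\le1/2$ and $\beta\le1/2$. Since $\phi(0)=0$, the two distributions are matched.

By (2), (9) and $k\beta=s$,
$$I(Q)\le sv_i+k\beta\cdot4DS_h\beta\,v_i\le\tfrac97\,sv_i .$$
On the other hand, $ps\le1$ gives
$$\sigma(k\beta)\ge\iota(\beta)\ge\frac{1-e^{-ps}}{p}\ge(1-1/e)\,s.$$
Hence $C(P)\ge v_{i-h}\,\sigma(k\beta)\ge(1-1/e)\,s\,2^hv_i$. Both claims follow. ∎

*Proof of Theorem 2(b).* Let $h$ be the largest positive integer with $14DS_h\beta\le1$, or $h=0$ if there is none.

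If $h\ge1$, apply Lemma 2 to the pair given by Lemma 4. The set $V$ and the lower bound on $C(P)$ do not depend on $\psi$, so $\eta$, $c$ and $N_0$ can be chosen independently of $\psi$. We obtain a memory with
$$\mathbb Ef(Z)\le3\cdot2^{-h}\,\mathrm{OPT}.$$
For $h=0$ this inequality is trivial. In either case, $14DS_{h+1}\beta>1$.

If $D\ge2$, then $S_{h+1}\le2\cdot2^{(h+1)D}$. Consequently
$$2^{-h}<2(28D\beta)^{1/D}\le15\,\beta^{1/D}.$$

If $D=1$, then $S_{h+1}=(h+1)2^{h+1}$, so $2^{-h}<28(h+1)\beta$. Also $2^h\le1/\beta$, which gives $h+1\le1.45\ln(e/\beta)$.

In both cases, $3\cdot2^{-h}\le122\,r_D$. ∎
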